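# A Short Proof of the Transfer Guarantee for Generalised Policy Improvement Using Optimistic Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that has solved several reinforcement learning tasks can act on a new one by combining its old policies through generalised policy improvement (GPI). Barreto et al. (2018) bounded the resulting loss for arbitrary rewards, with a proof assembled from the GPI theorem and two perturbation lemmas. We give a proof that invokes none of these three results. Adding constants to two of the reward functions makes the best value among the old policies optimistic, and a single Bellman step completes the argument. The bound comes out multiplied by the discount factor, so it is slightly stronger than the original. One further inequality gives the exact worst-case loss, which is attained in a problem with two states.

## 1. Introduction

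Reusing old policies is one of the most direct ways to save effort in reinforcement learning (RL). Barreto et al. (2017) showed how to do it for tasks with common dynamics: successor features (SFs) evaluate the stored policies under a new reward, and GPI selects the action that receives the highest evaluation.

Three things can go wrong. The reward used for evaluation may differ from the true one, the stored policies may have been optimised for other rewards, and the evaluations may be inexact. The main theoretical result of Barreto et al. (2018), their Proposition 1, bounds the loss by $2/(1-\gamma)$ times the sum of these three errors.

This paper makes two contributions. The first and main one is a simpler proof of that result, in which all three errors are handled by one inequality of the form $\Delta\le c+\gamma\Delta$. The second is a by-product: the same argument gives the best possible coefficient of each error.

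## 2. Background

We begin by fixing notation and listing the properties of value functions that the proof needs.

### 2.1 Reinforcement learning

Fix a state space $\mathcal S$, an action space $\mathcal A$, dynamics $p(\cdot|s,a)$ and a discount factor $\gamma\in[0,1)$. A *task* is a Markov decision process with these components and a bounded expected reward $f(s,a)$ (Puterman, 1994). The spaces may be infinite, in which case all functions and policies are assumed measurable.

The values of a policy $\sigma:\mathcal S\to\mathcal A$ under the reward $f$ are

$$
Q_f^\sigma(s,a)=\mathrm E^\sigma\Big[\sum_{t\ge0}\gamma^t f(S_t,A_t)\,\Big|\,S_0=s,\ A_0=a\Big],
\qquad V_f^\sigma(s)=Q_f^\sigma(s,\sigma(s)). \tag{1}
$$

A policy is *optimal* for $f$ if it maximises $V_f^\sigma(s)$ at every state. Inequalities between functions are pointwise, and $\mathrm E_{s,a}$ denotes expectation over $S'\sim p(\cdot|s,a)$. Three properties can be read off the sum in (1).

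- **Monotonicity.** If $f\le g$, then $V_f^\sigma\le V_g^\sigma$.
- **Shifts.** Adding a constant $c$ to $f$ adds $c/(1-\gamma)$ to every value of every policy. In particular, optimal policies remain optimal.
- **Bellman equation.** $Q_f^\sigma(s,a)=f(s,a)+\gamma\,\mathrm E_{s,a}[V_f^\sigma(S')]$.

### 2.2 Transfer with GPI

The agent holds policies $\pi_1,\dots,\pi_n$ that are optimal for rewards $r_1,\dots,r_n$, and faces a task with reward $r$. We omit the subscript for values under $r$, and write $V^*$ and $Q^*$ for those of an optimal policy $\pi^*$.

The stored policies are evaluated under a reference reward $r_i$, which need not be one of $r_1,\dots,r_n$. With SFs, $r_i$ would be a linear approximation of $r$, but here it is arbitrary. Writing $Q_i^\sigma$ for $Q_{r_i}^\sigma$, we assume that the agent's estimates satisfy

$$
\|Q_i^{\pi_k}-\tilde Q_i^{\pi_k}\|_\infty\le\epsilon\qquad(k=1,\dots,n). \tag{2}
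$$

A *GPI policy* is any policy $\pi$ with

$$
\pi(s)\in\operatorname*{argmax}_a\ \max_k\ \tilde Q_i^{\pi_k}(s,a)\qquad\text{for all }s. \tag{3}
$$

The two reward errors are

$$
\alpha=\|r-r_i\|_\infty,\qquad \beta=\min_{1\le j\le n}\|r_i-r_j\|_\infty .
$$

## 3. Deriving the guarantee from optimism

### 3.1 The guarantee for arbitrary rewards

**Proposition 1.** *Under (2), every GPI policy $\pi$ satisfies*

$$
\|Q^*-Q^\pi\|_\infty\le\frac{2\gamma}{1-\gamma}\,(\alpha+\beta+\epsilon). \tag{4}
$$

Proposition 1 of Barreto et al. (2018) has the same hypotheses, with $2$ in place of $2\gamma$ in the conclusion. It therefore follows from (4).

Appendix A contains the complete proof. The idea is that the rewards $r_j$ and $r_i$ matter only up to additive constants, so we may raise them until $r$, $r_j$ and $r_i$ are in increasing order. The best stored value is then optimistic, in the sense that it is at least $V^*$. It remains to ask how far the true value of $\pi$ can fall below the best stored value. Each step contributes at most $2\alpha+2\beta$ because the reward was inflated, and at most $2\epsilon$ because the action was selected from estimates.

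### 3.2 Comparing the two proofs

The original proof introduces an optimal policy $\pi_i^*$ for the reference task and bounds the five consecutive differences in the sequence

$$
Q^*,\quad Q_i^{\pi_i^*},\quad Q_j^{\pi_j},\quad Q_i^{\pi_j},\quad Q_i^{\pi},\quad Q^\pi .
$$

Two differences are handled by a perturbation lemma for optimal values, two by a perturbation lemma for a fixed policy, and one by the approximate GPI theorem, imported from Barreto et al. (2017). Each of these three results is proved by its own fixed-point argument.

Our proof has one such argument and no lemmas. Once the rewards are ordered, the comparison with $V^*$ has no error terms to estimate. The Bellman step then compares the stored policies under the raised reward directly with $\pi$ under the true reward. As a result, we never solve the reference task, evaluate $\pi$ on it, or use the Bellman optimality equation.

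## 4. Finding the worst case

The raised reference reward exceeds $r$ by at least $2\beta$ everywhere. Using this surplus at the first time step removes all the remaining slack.

**Proposition 2.** *Under (2), every GPI policy $\pi$ satisfies*

$$
\|V^*-V^\pi\|_\infty\le L,\qquad \|Q^*-Q^\pi\|_\infty\le\gamma L,
\qquad\text{where } L=\frac{2(\alpha+\gamma\beta+\epsilon)}{1-\gamma}.
$$

*For all $\alpha,\beta,\epsilon\ge0$ and $\gamma\in[0,1)$, both bounds are attained by an instance with two states, two actions and $n=1$.*

The error $\beta$ is discounted once more than the other two. This is because GPI chooses the first action afresh and relies on the stored policies only to assess what follows. Proposition 2 plays no part in the proof of Proposition 1.

## 5. Related work

The closest work is that of Barreto et al. (2017; 2018), to whom GPI and the guarantee are due. The observation that the GPI action nearly dominates the action of every stored policy also comes from their analysis. Indeed, when both rewards in our Bellman step are equal, that step is a proof of their GPI theorem. The argument outlined in Section 3.2 is the simplest earlier proof of the full guarantee that we know of.

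Later work has mostly extended the framework. Borsa et al. (2019) adapt the bound to universal successor features and refer to Barreto et al. (2017) for the proof. Thakoor et al. (2022) treat switching policies, Alegre et al. (2023) multi-step lookahead, and Nikulski et al. (2026) changes in the dynamics. Nemecek and Parr (2021) bound the optimal value of a new task in order to decide when stored policies suffice. For linear rewards, Zhang et al. (2024) show that transfer with SFs gains a factor of $\gamma$ over direct reuse of value functions, which anticipates the extra discount on $\beta$ in Proposition 2. Cheng et al. (2020) give a short proof, through the performance difference lemma, that one can improve on several policies at once. That proof concerns a single reward and exact values.

Our tools are classical. Singh and Yee (1994) analyse a greedy policy by bounding its largest loss by a constant plus $\gamma$ times that loss. Replacing the optimal value by an optimistic one is standard in the study of exploration (Brafman and Tennenholtz, 2002; Strehl and Littman, 2008). Invariance under constant shifts is the simplest case of reward shaping (Ng et al., 1999). What we add is the use of shifts to make GPI optimistic, together with the exact worst case that this reveals.

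## 6. Conclusion

After two constant shifts of the rewards, the transfer guarantee for GPI follows from one Bellman step. The argument needs no additional hypotheses and yields a smaller bound than the original. Its refinement cannot be improved as a function of $\alpha$, $\beta$, $\epsilon$ and $\gamma$, so any stronger guarantee must use more information about the tasks or the policy.

## References

Alegre, L. N., Bazzan, A. L. C., Nowé, A., and da Silva, B. C. Multi-step generalized policy improvement by leveraging approximate models. *NeurIPS*, 2023.

Barreto, A., Dabney, W., Munos, R., Hunt, J. J., Schaul, T., van Hasselt, H., and Silver, D. Successor features for transfer in reinforcement learning. *NIPS*, 2017. arXiv:1606.05312.

Barreto, A., Borsa, D., Quan, J., Schaul, T., Silver, D., Hessel, M., Mankowitz, D., Žídek, A., and Munos, R. Transfer in deep reinforcement learning using successor features and generalised policy improvement. *ICML*, 2018. arXiv:1901.10964.

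Borsa, D., Barreto, A., Quan, J., Mankowitz, D., Munos, R., van Hasselt, H., Silver, D., and Schaul, T. Universal successor features approximators. *ICLR*, 2019. arXiv:1812.07626.

Brafman, R. I. and Tennenholtz, M. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 3:213–231, 2002.

Cheng, C.-A., Kolobov, A., and Agarwal, A. Policy improvement via imitation of multiple oracles. *NeurIPS*, 2020. arXiv:2007.00795.

Nemecek, M. and Parr, R. Policy caches with successor features. *ICML*, 2021.

Ng, A. Y., Harada, D., and Russell, S. Policy invariance under reward transformations: theory and application to reward shaping. *ICML*, 1999.

Nikulski, E., Habib, Y., Gomez, V., Jonsson, A., Moreno-Bote, R., and Segovia-Aguas, J. Robust successor features. arXiv:2609.31016, 2026.

Puterman, M. L. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

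Singh, S. P. and Yee, R. C. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16(3):227–233, 1994.

Strehl, A. L. and Littman, M. L. An analysis of model-based interval estimation for Markov decision processes. *Journal of Computer and System Sciences*, 74(8):1309–1331, 2008.

Thakoor, S., Rowland, M., Borsa, D., Dabney, W., Munos, R., and Barreto, A. Generalised policy improvement with geometric policy composition. *ICML*, 2022. arXiv:2206.08736.

Zhang, S., Fernando, H. D., Liu, M., Murugesan, K., Lu, S., Chen, P.-Y., Chen, T., and Wang, M. SF-DQN: provable knowledge transfer using successor feature for deep reinforcement learning. *ICML*, 2024. arXiv:2405.15920.

---

# Supplementary Material

## A. Proofs of the propositions

**Proposition 1.** *Under (2), every GPI policy $\pi$ satisfies $\|Q^*-Q^\pi\|_\infty\le 2\gamma(\alpha+\beta+\epsilon)/(1-\gamma)$.*

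*Proof.* Choose $j$ with $\|r_i-r_j\|_\infty=\beta$, and put $f=r_j+\alpha+\beta$ and $g=r_i+\alpha+2\beta$. Then

$$
r\le f\le g\le r+2\alpha+2\beta .
$$

The policy $\pi_j$ is optimal for $f$, which is a shift of $r_j$. Together with monotonicity, this gives

$$
V^*\le V_f^{\pi^*}\le V_f^{\pi_j}\le V_g^{\pi_j}. \tag{5}
$$

Hence $V^*-V^\pi\le\Delta$, where $\Delta=\sup_{k,s}\,[V_g^{\pi_k}(s)-V^\pi(s)]$ is finite because rewards are bounded.

Fix $s$, let $a=\pi(s)$, and let $m$ maximise $\tilde Q_i^{\pi_m}(s,a)$. By (2) and (3), and since $g$ is a shift of $r_i$,

$$
Q_g^{\pi_k}(s,b)\le 2\epsilon+Q_g^{\pi_m}(s,a)\qquad\text{for all }k\text{ and }b. \tag{6}
$$

Take $b=\pi_k(s)$, subtract $V^\pi(s)=Q^\pi(s,a)$, and apply the Bellman equation:

$$
\begin{aligned}
V_g^{\pi_k}(s)-V^\pi(s)
&\le 2\epsilon+Q_g^{\pi_m}(s,a)-Q^\pi(s,a)\\
&=2\epsilon+(g-r)(s,a)+\gamma\,\mathrm E_{s,a}\big[V_g^{\pi_m}(S')-V^\pi(S')\big]\\
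&\le 2(\alpha+\beta+\epsilon)+\gamma\Delta .
\end{aligned} \tag{7}
$$

The supremum over $k$ and $s$ gives $\Delta\le 2(\alpha+\beta+\epsilon)/(1-\gamma)$. The claim follows because, for every $s$ and $b$,

$$
0\le Q^*(s,b)-Q^\pi(s,b)=\gamma\,\mathrm E_{s,b}\big[V^*(S')-V^\pi(S')\big]\le\gamma\Delta. \tag{8}
$$

∎

**Proposition 2.** *Let $L=2(\alpha+\gamma\beta+\epsilon)/(1-\gamma)$. Under (2), every GPI policy $\pi$ satisfies $\|V^*-V^\pi\|_\infty\le L$ and $\|Q^*-Q^\pi\|_\infty\le\gamma L$. For all $\alpha,\beta,\epsilon\ge0$ and $\gamma\in[0,1)$, both bounds are attained by an instance with two states, two actions and $n=1$.*

*Proof.* Keep the notation above and take $b=\pi^*(s)$. Using $r+2\beta\le g$ and (5), and then (6), we get

$$
V^*(s)+2\beta=r(s,b)+2\beta+\gamma\,\mathrm E_{s,b}[V^*(S')]
\le Q_g^{\pi_j}(s,b)\le 2\epsilon+Q_g^{\pi_m}(s,a).
$$

Subtracting $V^\pi(s)$ and using the last two lines of (7) gives

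$$
V^*(s)-V^\pi(s)+2\beta\le 2(\alpha+\beta+\epsilon)+\gamma\Delta\le\frac{2(\alpha+\beta+\epsilon)}{1-\gamma}=L+2\beta .
$$

This is the first bound, and the equality in (8) gives the second.

To attain them, take states $x,y$ and two actions: *stay*, which leaves the state unchanged, and *go*, which leads to $y$. Define the rewards and the estimate as follows.

| | $(x,\text{stay})$ | $(x,\text{go})$ | $(y,\text{stay})$ | $(y,\text{go})$ |
|---|---|---|---|---|
| $r_1$ | $-2\epsilon$ | $0$ | $\beta$ | $\beta$ |
| $r_i$ | $-2\epsilon$ | $0$ | $2\beta$ | $0$ |
| $r$ | $-2\epsilon-\alpha$ | $\alpha$ | $2\beta+\alpha$ | $\alpha$ |
| $\tilde Q_i^{\pi_1}$ | $-\epsilon$ | $-\epsilon$ | $2\beta$ | $0$ |

Then $\|r-r_i\|_\infty=\alpha$ and $\|r_i-r_1\|_\infty=\beta$. Let $\pi_1$ always choose *go*. It is optimal for $r_1$, since it collects the largest available reward at the first step and the overall maximum $\beta$ at every later step. Under $r_i$ its state values are zero, so $Q_i^{\pi_1}=r_i$ and (2) holds.

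The policy $\pi$ that always chooses *stay* satisfies (3), which allows the tie at $x$ to be broken either way. Its value at $x$ is $-(\alpha+2\epsilon)/(1-\gamma)$. Going from $x$ to $y$ and staying there earns

$$
\alpha+\frac{\gamma(\alpha+2\beta)}{1-\gamma}=\frac{\alpha+2\gamma\beta}{1-\gamma}.
$$

Therefore $V^*(x)-V^\pi(x)\ge L$, and

$$
Q^*(x,\text{stay})-Q^\pi(x,\text{stay})=\gamma\,[V^*(x)-V^\pi(x)]\ge\gamma L .
$$

Both bounds thus hold with equality. ∎
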